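# Inferring monotone Boolean networks from pooled cells: how far correlation can be improved

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The regulators in a monotone Boolean network can be found by correlating successive states (Maucher *et al.*, 2011). This guarantee concerns individual states, whereas expression measurements usually average over cells. We ask how much any method can gain over correlation when each example consists of the exact averages of $N$ cells before and after one update, and the initial states are independent and uniform.

**Results:** Consider monotone networks with $n\ge 2k$ nodes and in-degree at most $k$. For every fixed $N$, the worst-case number of examples needed to find the structure is $(4N/(N+1))^k\ln n$, up to factors polynomial in $k$. For large $k$, with $N$ and $n$ large in terms of $k$, it is $(2+o(1))4^k\ln n$. A correlation algorithm attains this constant, and the threshold of Maucher *et al.* comes within a factor $2+o(1)$ of it. Finding the functions themselves is much harder: for fixed $k\ge4$ and large $N$ and $n$, it takes $\Theta(N^{\lfloor k/2\rfloor-1}\ln n)$ examples.

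## 1 INTRODUCTION

A Boolean network describes the genes of one cell as switches that are updated by logical rules (Kauffman, 1969). With bounded in-degree, logarithmically many random state transitions identify such a network (Akutsu *et al.*, 1999). If every regulator of a gene either only activates or only inhibits it, no search over sets of regulators is needed. Maucher *et al.* (2011) showed that under a product distribution, a modified Pearson correlation measures the influence of each variable. An influence can be as small as $2^{1-k}$, so their method needs of the order of $4^k\ln n$ examples in the worst case. On noise-free states, exhaustive search reduces the base from 4 to 2. This suggests that there is exponential room for improvement.

However, Maucher *et al.* also apply their method to microarray data, which are averages over many cells. Other protocols deliberately use pools of about ten cells (Janes *et al.*, 2010). Averages do not obey the Boolean rules, but they have the same correlations as the individual cells.

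The closest earlier work is by Chu *et al.* (2003). They observed that summation over cells can destroy conditional independence, and that large sums retain little beyond means and covariances. Bshouty *et al.* (2003) and Arpe and Reischuk (2006) bound the number of examples when individual states are perturbed by noise. Maucher *et al.* (2014) examine the benefit of higher-order correlations. We know of no earlier matching bounds for Boolean functions whose inputs and outputs are both pooled.

Here we show that pooling closes the exponential gap. The optimal base is exactly $4N/(N+1)$, and for large pools only an asymptotic factor of two can be gained. All lower bounds hold for noise-free averages and unlimited computation.

We first analyze correlation on pooled data. We then determine the optimal base, the optimal constant and the cost of recovering the functions, and finally evaluate the bounds for concrete parameters.

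## 2 METHODS—POOLED EXAMPLES AND MONOTONE FUNCTIONS

*Boolean networks:* a network is a map $F=(f_1,\dots,f_n)$ from $\{\pm1\}^n$ to itself. Its *structure* is the list of the sets $\mathrm{rel}(f_i)$ of variables on which the $f_i$ depend. We assume $|\mathrm{rel}(f_i)|\le k$, where $k\ge3$ is known and $n\ge2k$. Following Maucher *et al.*, we call a function *monotone* if it is increasing or decreasing in each variable, and a network monotone if all its functions are. We write
$$\delta=2^{-k},\qquad B_N=\frac{4N}{N+1}.$$

*Influence of a variable:* we identify $f$ with its multilinear expansion $\sum_S\hat f(S)\prod_{j\in S}x_j$. The influence of $x_j$ is the fraction of cube edges in direction $j$ along which $f$ changes. For monotone $f$ it equals $|\hat f(j)|$. Influences are multiples of $2\delta$.

*Pooled examples:* let $x^1,\dots,x^N$ be independent uniform states. An example is the pair
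$$U=\frac1N\sum_{c=1}^N x^c,\qquad V=\frac1N\sum_{c=1}^NF(x^c).$$
Let $m_{\rm str}$ be the least number of independent examples from which some method finds the structure of every monotone network with probability at least $2/3$. Define $m_{\rm fun}$ likewise for finding $F$.

The $U_j$ are independent, with mean 0 and variance $1/N$. Given $U$, the values of different nodes are distributed over the cells independently and uniformly. Hence
$$E[V_i\mid U]=f_i(U),\qquad E\Big[V_i\prod_{j\in S}U_j\Big]=N^{-|S|}\hat f_i(S).\tag{1}$$

*Correlation of averages:* put $a_j=\sqrt N\,U_j$ and $b_i=\sqrt N\,(V_i-EV_i)$. With bars denoting means over $m$ examples, let
$$R_{ij}=\overline{a_jb_i}-\bar a_j\bar b_i=N\big(\overline{U_jV_i}-\bar U_j\bar V_i\big).$$
This is the modified correlation of Maucher *et al.*, with the known variance in the denominator. Their threshold, half the least possible influence, gives the *threshold rule*: report $j$ as relevant for $f_i$ if $|R_{ij}|\ge\delta$.

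**Algorithm 1** Finding $\mathrm{rel}(f_i)$ by correlation

```
w ← the integer nearest to 2^(k-1) (1 + mean of V_i)
if w is odd then
    return the k indices j with the largest |R_ij|
else
    return all j with |R_ij| ≥ 2δ
end if
```

**THEOREM 1.** *The following hold for all monotone networks and all $N\ge1$, with success probability at least $5/6$.*

*(a) The threshold rule finds the structure from $C4^k\ln n$ examples, where $C$ is an absolute constant.*

*(b) For $\epsilon>0$, $k\ge k_0(\epsilon)$ and $n\ge n_0(k,\epsilon)$, it suffices to take $m\ge(4+\epsilon)4^k\ln n$ for the threshold rule and $m\ge(2+\epsilon)4^k\ln n$ for Algorithm 1.*

PROOF. For $m\ge4^k\ln n$, Hoeffding's inequality gives $|\bar a_j\bar b_i|\le6\delta^2$ for all $i,j$, except with probability $4/n^2$.

It also shows that $a_j$ and $b_i$ have Gaussian tails, uniformly in $N$. So any $\xi$ of the form $\pm a_jb_i$ or $(\pm a_j\pm a_l)b_i$ has a uniform exponential tail. Taylor expansion of its moment generating function gives an absolute $C_0$ such that, for $0\le\lambda\le1/C_0$,
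$$P[\bar\xi\le E\xi-t]\le\exp\big(-m(\lambda t-\tfrac12\lambda^2\operatorname{Var}\xi-C_0\lambda^3)\big).\tag{2}$$
We call the factor multiplying $m$ the rate. With $I=|\hat f_i(j)|$, expanding the sums over cells gives
$$E[a_jb_i]=\hat f_i(j),\qquad \operatorname{Var}(a_jb_i)=\operatorname{Var}f_i+(1-2/N)I^2\le1+I^2.$$

An error of the threshold rule requires a deviation of $\delta-6\delta^2$ if $I=0$, and of $I-\delta-6\delta^2$ if $I\ge2\delta$. Taking $\lambda$ to be a small multiple of $\delta$ gives rate $\Omega(\delta^2)$. For large $k$, taking $\lambda=\delta$ gives rate at least $\delta^2/2-O(\delta^3)$. A union bound over $2n^2$ events proves both claims about this rule.

In Algorithm 1, Hoeffding's inequality gives $w=2^kP[f_i=1]$ for all $i$, except with probability $2ne^{-mN\delta^2/2}=o(1)$. Regard $f_i$ as a function of exactly $k$ variables. In each direction, the number of edges along which it changes has the parity of $w$.

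If $w$ is even, all non-zero influences are therefore at least $4\delta$, and $\lambda=2\delta$ gives rate at least $2\delta^2-O(\delta^3)$.

If $w$ is odd, exactly $k$ variables are relevant. An error requires a relevant $j$, an irrelevant $l$ and a choice of sign such that
$$\xi=(\operatorname{sgn}(\hat f_i(j))\,a_j\pm a_l)\,b_i$$
satisfies $\bar\xi\le12\delta^2$. Here $E\xi=I\ge2\delta$ and $\operatorname{Var}\xi\le2+I^2$. Taking $\lambda=\delta$ gives rate at least $\delta^2-O(\delta^3)$. There are at most $2kn^2$ such events. ■

*The optimal base:* the next theorem covers every pool size. Only the case $N=1$ is standard.

**THEOREM 2.** *There are an absolute constant $C$ and constants $C(N)$ such that, for all $N\ge1$, $k\ge3$ and $n\ge2k$,*
$$k^{-C(N)}B_N^k\ln n\;\le\;m_{\rm str}\;\le\;Ck^2B_N^k\ln n.$$

PROOF. If $N>k$, then $4^k\le eB_N^k$ and Theorem 1(a) gives the upper bound. Otherwise consider, for each set $S$ of $k-1$ nodes, each $j\notin S$ and each $z\in\{\pm1\}^S$, the statistic
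$$T=V_iU_j\prod_{l\in S}(1+z_lU_l).$$
If $j$ is irrelevant for $f_i$, then $ET=0$. If it is relevant, choose $S\supseteq\mathrm{rel}(f_i)\setminus\{j\}$ and $z$ with $\partial_jf_i(z)\ne0$. The derivative $\partial_jf_i$ takes its values in $\{0,1\}$ or in $\{0,-1\}$. By (1),
$$|ET|=\frac1N\sum_{x\in\{\pm1\}^S}|\partial_jf_i(x)|\prod_{l\in S}\frac{1+x_lz_l/N}{2}\;\ge\;\gamma:=\frac1N\Big(\frac{1+1/N}{2}\Big)^{k-1}.$$
Moreover, $ET^2/\gamma^2$ and $\max|T|/\gamma$ are both at most $NB_N^{k-1}$. There are at most $n^2(2n)^{k-1}$ statistics. By Bernstein's inequality, $O(NkB_N^k\ln n)$ examples estimate all their means with error below $\gamma/2$. This reveals the structure.

For the lower bound, let $K$ be the even member of $\{k-2,k-1\}$, and take $f$ from Lemma 1 below. Give node 1 the function $f(x_1,\dots,x_K,x_J)$, with $J$ uniform on $\{K+1,\dots,n\}$. Make all other functions constant.

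The law of $Y=(U_1,\dots,U_K,V_1)$ does not depend on $J$. Consider the reference law under which $Y$ is independent of the remaining $U_j$. Given $J=j$, the Kullback–Leibler divergence of one example from this law is the mutual information $\mathcal I(U_j;Y)$. By Lemma 1 and data processing, this is at most $k^{O_N(1)}B_N^{-k}$. Fano's inequality now requires
$$m\,k^{O_N(1)}B_N^{-k}\ge\tfrac23\ln(n-K)-\ln2.\qquad ■$$

In the next two lemmas, $\lesssim$ hides a factor $K^{O_N(1)}$.

**LEMMA 1.** *Let $K\ge2$ be even. Let $X\in\{\pm1\}^{N\times K}$ and $W\in\{\pm1\}^N$ be independent and uniform, and let $A$ be the vector of column sums of $X$. There is an increasing function $f$ of $K+1$ variables, depending on the last one, such that the outputs $y_c=f(X_c,W_c)$ on the rows satisfy*
$$\mathcal I(W;A,y)\lesssim B_N^{-K}.$$

PROOF. Call a vector *balanced* if its entries sum to 0. Let $g(x)$ be the sign of $\sum_jx_j$ for unbalanced $x$, and an independent random sign for each balanced $x$. Choose a balanced $z$ uniformly. Put $f(z,t)=t$, and $f(x,t)=g(x)$ for $x\ne z$. This function is increasing and depends on $t$. We bound the information on average over $g$ and $z$.

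*Step 1: reduction to counting.* Fix $g,z$ and a value of $(A,y)$. Let $p$ be the probability that this value occurs and some row of $X$ equals $z$. Let $q$ be the probability that it occurs and no row does. In the second case $W$ is conditionally uniform. Bounding divergence by $\chi^2$-distance gives
$$\mathcal I(W;A,y)\le2^N\sum_{A,y}\psi(p),\qquad \psi(p)=\frac{p^2}{p+q},$$
where $0/0=0$.

Let $p_\pm$ be the value of $p$ when the outputs are computed by $g$ with $g(z)$ reset to $\pm1$. This change leaves $q$ unaffected. Let $p_2$ be the part of $p$ in which at least two rows equal $z$. Then $p\le p_++p_-+p_2$, and since $\psi$ is increasing,
$$\psi(p)\le3\psi(p_+)+3\psi(p_-)+3p_2,\qquad\sum_{A,y}p_2\le N^24^{-K}.$$

Let $M_g$ be the set of matrices with column sums $A$ whose rows have $g$-values $y$. For any set $M$ of matrices, let $M(z)$ consist of its members having a row equal to $z$. Since $g(z)$ is a fair sign,
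$$E_{g,z}\,\mathcal I\lesssim4^{-K}+2^{-NK}\sum_{A,y}E_{g,z}\frac{|M_g(z)|^2}{|M_g|}.\tag{3}$$

*Step 2: removing $g$.* Let $M=M(A,y)$ be the union of the $M_g$ over all $g$. Its members are the matrices with column sums $A$ such that

(i) the row sums $r_c$ satisfy $y_cr_c\ge0$, and

(ii) rows $c$ and $c'$ differ whenever $y_c\ne y_{c'}$.

Each member lies in $M_g$ with probability at least $2^{-N}$. Two such events are independent unless the matrices share a balanced row. Hence
$$\operatorname{Var}|M_g|\le\Gamma:=\sum_{z\text{ balanced}}|M(z)|^2.$$
By Chebyshev's inequality, $|M_g|\ge2^{-N-1}|M|$ except with probability $4^{N+1}\Gamma/|M|^2$. In all cases, $\sum_z|M_g(z)|^2/|M_g|\le N|M|$. Therefore
$$E_g\sum_z\frac{|M_g(z)|^2}{|M_g|}\le(2^{N+1}+N4^{N+1})\frac{\Gamma}{|M|}.$$
So $M_g$ may be replaced by $M$ in (3).

*Step 3: summing over $A$.* Fix $y$ and $z$, and apply Lemma 2 below. At most $(K+1)^{N+1}$ values of $\tau$ occur. For each of them and each $c$, put $\beta_\pm=2^{-N}\sum_sw_{\tau,c}(s,\pm1)$. Since $z$ is balanced,
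$$2^{-NK}\sum_A\prod_{j=1}^Kw_{\tau,c}(A_j,z_j)=(\beta_+\beta_-)^{K/2}\le\Big(\frac{\beta_++\beta_-}{2}\Big)^K.$$
By Lemma 3 this is at most $B_N^{-K}$. As $4^{-K}\le B_N^{-K}$, the claim follows. ■

*Tilted columns:* fix $y\in\{\pm1\}^N$. For $\tau\in[0,\infty]$ and $s\in\{-N,-N+2,\dots,N\}$, let $\pi_{\tau,s}$ be the distribution proportional to $e^{\tau\langle y,v\rangle}$ on the vectors $v\in\{\pm1\}^N$ with sum $s$. For $\tau=\infty$ take the limit. Define
$$w_{\tau,c}(s,\sigma)=\Big(\sum_{v:\,v_c=\sigma}\sqrt{\pi_{\tau,s}(v)}\Big)^2.$$
Counting matrices through such maximum-entropy distributions is an established technique (cf. Barvinok, 2010).

**LEMMA 2.** *If $M=M(A,y)$ is non-empty, there is a $\tau$, determined by $y$ and the multiset of entries of $A$, such that for all $z$,*
$$\frac{|M(z)|^2}{|M|}\lesssim\sum_{c=1}^N\prod_{j=1}^Kw_{\tau,c}(A_j,z_j).$$

PROOF. Draw the columns independently from the $\pi_{\tau,A_j}$. Call this law $\Pi$ and its entropy $H$. Put $\Sigma=\sum_jA_j$ and $Z=\sum_cy_cr_c$. By (i), $Z\ge|\Sigma|$ on $M$.

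The mean of $Z$ is continuous in $\tau$. It is at most $|\Sigma|$ at $\tau=0$, and it equals the largest possible value of $Z$ at $\tau=\infty$. Take the least $\tau$ with $EZ=|\Sigma|$.

Every $X\in M$ then has $Z(X)\ge EZ$, so $\Pi(X)\ge e^{-H}$. This includes $\tau=\infty$, where $\Pi$ is uniform on the maximizers of $Z$. Summing $1\le e^{H/2}\sqrt{\Pi(X)}$ over $M(z)$ gives
$$|M(z)|\le e^{H/2}\sum_c\prod_jw_{\tau,c}(A_j,z_j)^{1/2}.$$
It remains to show that $|M|\gtrsim e^H$. If at most $N^22^N$ columns have $|A_j|<N$, then $H=O_N(1)$ and this is trivial. Assume there are more.

Rows with equal $y_c$ have equal expected sums. These expectations total $(\Sigma+|\Sigma|)/2\ge0$ over the rows with $y_c=1$, and $(\Sigma-|\Sigma|)/2\le0$ over the others. So the expected row sums satisfy (i).

Let $K_s$ be the number of columns with sum $s$. For each $v$, set $\lfloor K_s\pi_{\tau,s}(v)\rfloor$ of them equal to $v$. Fill the rest with the average of the vectors $v$, weighted by the discarded fractional parts. In total at most $2^N$ columns are filled in this way. The resulting real matrix has column sums $A$ and the expected row sums.

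A matrix with entries in $[0,1]$ can be rounded so that every entry, row sum and column sum moves to its floor or ceiling (Baranyai, 1975). Apply this in $0/1$ coordinates. The column sums are preserved, and so is (i), because $K/2$ is an integer.

Suppose $y_c\ne y_{c'}$. Every non-constant column separates some pair of rows with different outputs. By symmetry, $\pi_{\tau,s}(v_c\ne v_{c'})\ge N^{-2}$ whenever $|s|<N$. Rows $c$ and $c'$ thus differ in more than $2^N$ columns in expectation. Taking floors loses at most $2^N$ of these, so (ii) holds.

Permuting columns with equal sums preserves membership in $M$. Each vector $v$ occurs $K_s\pi_{\tau,s}(v)+O_N(1)$ times. By Stirling's formula, the permutations produce $e^{H-O_N(\ln K)}$ distinct matrices. ■

The next inequality is what makes the base exact. It says that no tilt gives a larger value than $\tau=0$.

**LEMMA 3.** *For all $y$, $\tau$ and $c$,*
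$$2^{-N}\sum_s\big(w_{\tau,c}(s,1)+w_{\tau,c}(s,-1)\big)\le\frac{N+1}{2N}.$$

PROOF. By continuity, assume $\tau<\infty$. Let $\ell$ be the number of indices $c'$ with $y_{c'}=y_c$, and let $Z$ be the sum of $v_{c'}$ over them. Then $\pi_{\tau,s}$ is proportional to $e^{2\theta Z}$, where $\theta=y_c\tau$.

Let $E_s$ denote the uniform average over the $n_s$ vectors with sum $s$. By symmetry among the $\ell$ indices, the summand equals $n_sG_s(\theta)/2$, where
$$G_s(\theta)=\frac{(E_se^{\theta Z})^2+\ell^{-2}(E_sZe^{\theta Z})^2}{E_se^{2\theta Z}}.$$
Put $u=s/N$. We have $G_{-s}(\theta)=G_s(-\theta)$ and $\sum_s2^{-N}n_su^2=1/N$. So it suffices to prove
$$G_s(\theta)+G_s(-\theta)\le2(1+u^2)\qquad\text{for }u,\theta\ge0.\tag{4}$$

If $\ell=1$, put $t=\tanh2\theta$. Then $G_s(\theta)=1+u(u+t)/(1+ut)$. The left side of (4) is $2+2u^2(1-t^2)/(1-u^2t^2)$, which proves this case.

Let $\ell\ge2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So under $E_s$, $Z$ is distributed as a sum of $\ell$ independent signs. Their means $\omega_1,\dots,\omega_\ell\in[-1,1]$ add up to $\ell u$. Now put $t=\tanh\theta$ and
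$$e_\pm=\sum_i\frac{t^2(1-\omega_i^2)}{(1\pm\omega_it)^2},\qquad d_\pm=\frac1\ell\sum_i\frac{t(1-\omega_i^2)}{1\pm\omega_it}.$$
A sign $\xi$ with mean $\omega$ satisfies
$$\frac{Ee^{2\theta\xi}}{(Ee^{\theta\xi})^2}=1+\frac{t^2(1-\omega^2)}{(1+\omega t)^2},\qquad\frac{E\xi e^{\theta\xi}}{Ee^{\theta\xi}}=\omega+\frac{t(1-\omega^2)}{1+\omega t}.$$
Hence $G_s(\pm\theta)\le(1+(u\pm d_\pm)^2)/(1+e_\pm)$.

Cauchy–Schwarz gives $d_\pm^2\le e_\pm/\ell\le e_\pm/2$. The inequality of arithmetic and geometric means gives
$$d_+-d_-\le\frac1\ell\sum_i\frac{2t^2(1-\omega_i^2)}{(1+\omega_it)(1-\omega_it)}\le\frac{e_++e_-}{2}.$$
With $\kappa=\frac12+u^2$, we obtain
$$G_s(\pm\theta)-(1+u^2)\le\frac{\pm2ud_\pm-\kappa e_\pm}{1+e_\pm}.$$
Add the two right sides and multiply by $(1+e_+)(1+e_-)$. The result is at most
$$2u(d_+-d_-)+2ud_+e_--\kappa(e_++e_-+2e_+e_-).$$
Since $2ud_+\le u^2/2+2d_+^2\le u^2/2+e_+$ and $2\kappa\ge1$, this is at most
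$$(u+u^2/2-\kappa)(e_++e_-)=-\tfrac12(1-u)^2(e_++e_-)\le0.\qquad ■$$

*The local Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, Theorem 22.1):* let $\xi$ be a bounded random vector in $\mathbb Z^p$ such that the differences of its values generate $\mathbb Z^p$. Let $\varphi$ be the centered normal density with the same covariance. For independent copies of $\xi$ and every $s\ge0$, uniformly in $v\in\mathbb Z^p$,
$$N^{p/2}P[\xi_1+\dots+\xi_N=v]=\varphi(w)\Big(1+\sum_{r=1}^sN^{-r/2}q_r(w)\Big)+o(N^{-s/2}).\tag{5}$$
Here $w=(v-NE\xi)/\sqrt N$, and $q_r$ is a polynomial determined by the moments of order at most $r+2$.

We apply this to $(x,f(x))$ in $0/1$ coordinates. The lattice condition holds whenever some variable has influence strictly between 0 and 1. Two edges in that direction then generate the last unit vector, and one edge per direction gives the others.

*The optimal constant:* for large pools, Algorithm 1 is asymptotically optimal.

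**THEOREM 3.** *For $0<\epsilon<1$, $k\ge k_0(\epsilon)$ and $N,n\ge n_0(k,\epsilon)$,*
$$m_{\rm str}\ge(2-\epsilon)4^k\ln n.$$

PROOF. We adapt an argument from random coding (cf. Gallager, 1973). Let $g$ be the tribes function on at most $k-1$ variables (Ben-Or and Linial, 1985). It is increasing, and its mean and influences are $O(\ln k/k)$. Let $z\in\{\pm1\}^{k-1}$ be a maximal point with $g(z)=-1$. Put $f(z,x_k)=x_k$, and $f(x,x_k)=g(x)$ for $x\ne z$. Then $f$ is increasing and $\hat f(k)=2\delta$.

*An intermediate distribution.* Let $b$ be the normalized output of $f$ in one pool, and put $Y=(a_1,\dots,a_{k-1},b)$. Let $P$ be the law of $(Y,a_k)$, and let $P_0=P_Y\otimes P_a$ be the product of its two marginals.

In the normal limit, the pair $(b-\sum_{j<k}\hat f(j)a_j,\ a_k)$ is independent of $a_1,\dots,a_{k-1}$. Its correlation is $r=(2+o(1))\delta$ as $k\to\infty$. Replace $r$ by $r/2$. The resulting normal law has divergence $r^2/8+O(r^4)$ from the limits of both $P$ and $P_0$.

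Restrict its density to the points of the lattice of $P$ within a large box, and normalize to obtain a law $Q$. Choose $k$, then the box, then $N$ large. By (5) with $s=0$, both $\ln(Q/P)$ and $\ln(Q/P_0)$ are bounded on the support of $Q$, uniformly in $N$. By convergence of Riemann sums, their means under $Q$ are at most
$$D=(1+\epsilon/4)\delta^2/2.$$

Let $m=\lfloor(2-\epsilon)4^k\ln n\rfloor$ and $\gamma=\epsilon\delta^2/80$, so that $m(D+5\gamma)\le(1-\epsilon/8)\ln n$. Let $G$ be the set of length-$m$ sequences $(\mathbf y,\mathbf a)$ on which $\ln(Q^m/P^m)$ and $\ln(Q^m/P_0^m)$ are within $\gamma m$ of their means under $Q^m$. By Chebyshev's inequality, $Q^m(G)\ge3/4$ for large $n$.

Delete from $G$ every $\mathbf y$ whose sequences in $G$ have total $Q^m$-mass below $P_Y^m(\mathbf y)/4$. Mass at least $1/2$ remains. With $\rho=e^{-m(D+\gamma)}$, we now have
$$P^m(G)\ge\rho/2,\qquad P_a^m\{\mathbf a:(\mathbf y,\mathbf a)\in G\}\ge\rho/4\tag{6}$$
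for every remaining $\mathbf y$. On $G$, the ratio $P^m/P_0^m$ varies by a factor of at most $e^{4\gamma m}$.

*The network.* Reserve $\lceil n/2\rceil$ nodes as candidates. From the others form $L=\lfloor n/(2k)\rfloor$ disjoint groups of $k-1$ nodes. One node of group $i$ applies $f$ to its group and to a candidate $J_i$. The $J_i$ are independent and uniform, and all other functions are constant.

Given the states of all candidates in all cells, the groups are independent. Because cells are exchangeable, the law of $Y_i$ then depends only on $a_{J_i}$. So the posterior distribution of $(J_1,\dots,J_L)$ is a product, in which $J_i=j$ has weight proportional to $(P^m/P_0^m)(\mathbf y_i,\mathbf a_j)$.

By Markov's inequality, the $J_i$ take at least $L/2$ distinct values, except with probability $2/k$. Groups with distinct values give independent pairs $(\mathbf y_i,\mathbf a_{J_i})$ with law $P^m$. Since $L\rho\to\infty$, one such pair lies in $G$ with probability $1-o(1)$.

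At least $n/4$ candidates are unused and independent of all these pairs. By (6), with probability $1-o(1)$ at least $n\rho/32$ of them also form a pair in $G$ with this $\mathbf y_i$. The true structure then has posterior probability at most
$$32e^{4\gamma m}/(n\rho)\le32n^{-\epsilon/8}.$$
Every method therefore succeeds with probability at most $2/k+o(1)<2/3$. ■

*Reconstructing the functions:* unlike the structure, the functions of a monotone network become arbitrarily expensive as $N$ grows.

**THEOREM 4.** *Fix $k\ge4$. For all sufficiently large $N$ and $n$,*
$$m_{\rm fun}=\Theta_k\big(N^{\lfloor k/2\rfloor-1}\ln n\big).$$
*Without monotonicity, finding the structure alone requires $\Omega_k(N^{k-2}\ln n)$ examples.*

PROOF. Let $d=\lfloor k/2\rfloor$. From $O_k(\ln n)$ examples we obtain the structure by Theorem 1, and each $EV_i$ by rounding. For $S\subseteq\mathrm{rel}(f_i)$ with $1\le|S|\le d$, the variable
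$$N^{(|S|-1)/2}\,b_i\prod_{j\in S}a_j$$
has mean $\hat f_i(S)$ by (1), and variance $O_k(N^{d-1})$. The coefficients are multiples of $2\delta$. Medians of sample means therefore give all of them exactly from $O_k(N^{d-1}\ln n)$ examples. By Lemma 4 below, they determine $F$.

For the lower bound, take the standard null design (cf. Frankl and Pach, 1983)
$$h(x)=\prod_{i=1}^d\frac{x_{2i-1}-x_{2i}}2,$$
which is supported on balanced vectors of length $2d$. Let $f_\pm=\pm h$ on this support. Elsewhere let $f_\pm=1$ if $\sum_jx_j>0$, and $f_\pm=-1$ otherwise. Both functions are increasing and non-constant. Neither changes along an edge at $(-1,\dots,-1)$, so each has an influence strictly between 0 and 1. Their difference $2h$ is homogeneous of degree $d$.

By Lemma 5 below, their pooled laws $P_\pm$ have affinity
$$\alpha=\sum\sqrt{P_+P_-}=1-O_k(N^{1-d}).$$
Place independent random choices of $f_+$ or $f_-$ on $L=\lfloor n/(k+1)\rfloor$ disjoint groups of nodes, and make all other functions constant. The groups give independent testing problems, each with error probability at least $\alpha^{2m}/4$. Success with probability $2/3$ requires $\alpha^{2m}\le2/L$, which is the claimed bound.

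For the last claim, use the function that equals $x_2\cdots x_k$ if $x_1=1$ and equals $-1$ otherwise, together with its copy having $x_{k+1}$ in place of $x_k$. They have different relevant variables and agree in all coefficients of degree below $k-1$. In both, $x_1$ has influence $1/2$. The same argument applies with $d=k-1$. ■

**LEMMA 4.** *Two monotone functions $f,g$ of $k\ge2$ variables are equal if their coefficients of degree at most $\lfloor k/2\rfloor$ agree.*

PROOF. The coefficients of degree one agree, so $f$ and $g$ are monotone in the same directions. Hence $h=f-g$ never has opposite signs at the two ends of an edge. Writing $x^{\oplus j}$ for $x$ with coordinate $j$ flipped,
$$0\le\sum_{j=1}^kE[h(x)h(x^{\oplus j})]=\sum_S(k-2|S|)\hat h(S)^2.$$
Every non-zero term on the right would be negative, so $h=0$. ■

**LEMMA 5.** *Let $f$ and $g$ be fixed Boolean functions, each having an influence strictly between 0 and 1. If their coefficients of degree below $d$ agree, where $d\ge2$, then their pooled laws satisfy*
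$$\sum\big(\sqrt{P_f}-\sqrt{P_g}\big)^2=O(N^{1-d}).$$

PROOF. Since $f^2=1$, each moment of $(x,f(x))$ of order at most $d$ either does not depend on $f$ or is a coefficient of degree below $d$. The two expansions (5) thus share their centering, the density $\varphi$ and the polynomials $q_1,\dots,q_{d-2}$.

By Hoeffding's inequality, the region $|w|^2>C\ln N$ has mass $O(N^{-d})$ under both laws if $C$ is large. On its complement, $\varphi$ is at least a fixed negative power of $N$. So for large $s$, the remainder in (5) is $O(N^{-d}\varphi(w))$ there. For large $N$, it follows on this complement that
$$N^{p/2}P_f\ge\varphi(w)/2,\qquad N^{p/2}|P_f-P_g|\le N^{(1-d)/2}\varphi(w)\,q(|w|),$$
with a fixed polynomial $q$. Summing $(P_f-P_g)^2/P_f$ proves the claim. ■

## 3 RESULTS FOR CONCRETE PARAMETERS

*Small pools:* Table 1 evaluates Theorem 2. With three cells per pool, the optimal base is already halfway between its single-cell value and that of correlation.

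**Table 1.** Optimal exponential base for finding the structure

| Cells per pool | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $B_N$ | 2 | 2.67 | 3 | 3.64 | 3.96 |

*In-degree three:* this is the in-degree of the artificial networks of Maucher *et al.* (2011). By Theorem 1, Lemma 4 and rounding, $O(\ln n)$ examples determine the whole network for every $N$.

*In-degree four:* the hard pair in Theorem 4 is
$$(x_1\wedge x_3)\vee(x_2\wedge x_4)\qquad\text{and}\qquad(x_1\wedge x_4)\vee(x_2\wedge x_3).$$
The four activators can be found at a cost independent of $N$. Deciding which of them cooperate takes $\Theta(N)$ examples.

## 4 DISCUSSION

By (1), pooling divides the squared contribution of a coefficient of degree $j$ by $N^j$. Relative to correlation, the coefficients containing a weak regulator therefore contribute a total factor of
$$\sum_j\binom{k-1}{j}N^{-j}=(1+1/N)^{k-1}.$$
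Exact averages also carry information beyond their conditional means, because some count patterns exclude states outright. The main content of Theorem 2 is that this additional information does not improve the base.

Theorem 4 uses the principle that the first differing moment determines the sample size, familiar from multi-reference alignment (Bandeira *et al.*, 2020). Lemma 4 identifies that moment for monotone functions. It is an analogue of the theorem of Chow (1961) that degrees zero and one determine a threshold function. For uniformly random Boolean functions, the corresponding degree is also near $k/2$ (Chen, 2026).

The lower bounds remain valid if noise is added to the averages. They are worst-case bounds for one update from uniform states, with the same cells measured at both times. They do not cover experiments that vary the initial distribution between pools. The polynomial factor in Theorem 2 is not determined, and Theorem 3 gives no explicit values for $k_0$ and $n_0$.

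## 5 CONCLUSION

For monotone networks and uniform initial states, pools of $N$ cells raise the optimal base for structure inference from 2 to $4N/(N+1)$. For large in-degree and sufficiently large pools and networks, the correlation threshold of Maucher *et al.* is within a factor $2+o(1)$ of every possible method, and a small modification makes correlation asymptotically optimal. For $k\ge4$, recovering the functions in the worst case requires a number of pools that grows as a power of $N$.
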